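# Online Conformal Prediction with Optimal Regret in the Decision Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a learner that reports a prediction set in each round, takes the action that is robust for that set, and keeps its number of misses within $K$ of the target $\alpha t$ at every time $t$. Wang, Zhou, and Dobriban (2026) bound the regret of such a method by accumulated surrogate errors and approximation errors, either of which can grow linearly. We give a method whose regret against $N$ arbitrary action rules involves neither term, on every data stream.

The result is governed by a critical level $\alpha^*$ determined by the loss. If $\alpha>\alpha^*$, the regret over $T$ rounds is $O(\sqrt{T\ln N}+Te^{-2\theta^*K})$, and the explicit exponent $\theta^*$ is optimal among methods whose out-of-set masses are consistent. If $\alpha<\alpha^*$, no fixed slack makes the average regret of such methods small. In the cost–loss models used by those authors, $\alpha^*$ equals the cost ratio, and the minimax regret at $\alpha=\alpha^*$ with $m+1$ labels is $\Theta(\sqrt{T\ln N}+TK^{-1-1/m})$. For every loss, a combined procedure also retains their bounds up to an additive constant on non-reactive data.

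## 1 Introduction

Probabilistic classifiers are often used to choose actions one round at a time. A river authority, for example, receives a daily flood forecast, decides how much protection to deploy, and only later sees the water level. Acting directly on the forecast is risky when it is miscalibrated. An alternative is to report a set of plausible outcomes, control how often the set misses, and act against the worst case compatible with the set.

Wang, Zhou, and Dobriban (2026), henceforth WZD, develop this idea into *Decision-Aware Online Conformal Prediction* (DCP). Its miscoverage is $\alpha+O(1/T)$ on every stream. Their main result bounds the regret against DCP's own candidate actions by $\sum_t\omega_t$, where $\omega_t$ is the error of a surrogate loss. Against the Bayes-optimal action, an approximation term $\sum_t\Gamma_t$ is added. Neither sum need be sublinear. WZD show that DCP can have linear regret even with exact probabilities, and they suggest designing the sets for the loss.

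We ask how much decision loss the coverage requirement has to cost. We keep the robust action rule and the coverage guarantee of DCP. We compare with arbitrary action rules, which need not form sets or cover anything.

Our method weighs regret, a potential function of the coverage error, and statistical tests of its own probabilities in one zero-sum game per round. We prove four results.

1. **A regret bound without surrogate or approximation errors** (Theorem 1 and Corollary 1). Above the critical level, coverage costs an amount per round that is exponentially small in $K$. The masses entering the action rule are calibrated and essentially as accurate as the predictor.
2. **Matching lower bounds** (Theorem 2). The critical level and the exponent cannot be improved.
3. **A comparison with DCP for every loss** (Theorem 3). A combined procedure loses at most one unit more than DCP in total, in expectation. It can be made asymptotically optimal on all stationary processes at once.
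4. **The minimax rate at the critical level of the cost–loss model** (Theorem 4). This is the regime of all four main experiments of WZD.

### 1.1 Related Work

**Conformal prediction for decisions.** Kiyani et al. (2025) and Wang and Dobriban (2026) study robust actions offline. The loss sublevel sets that we use come from their work. Besides WZD, the closest online result is by Yeh et al. (2026). Against a fixed decision with at most $v=o(T)$ misses, they obtain regret $O(\sqrt{T(v+1)})$ and coverage gap $O(\sqrt{(v+1)/T})$. They also show that competing with decisions that only cover on average is impossible in general, as do Mannor et al. (2009) for long-run constraints. Their costs are adversarial. We use a fixed loss matrix, and this allows unrestricted comparators and an $O(1/T)$ coverage gap.

**The cost of long-run coverage.** The $O(1/T)$ guarantee originates with Gibbs and Candès (2021). Srinivas (2025) and Liu (2026) study the cost of coverage in set size. Gui et al. (2026) study its cost in training-conditional coverage. The last two papers also enforce a hard bound by issuing full or empty sets. These works do not treat the loss of a robust action.

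**Forecasting and control techniques.** Defeating a test martingale through a minimax argument is the idea of defensive forecasting (Vovk and Shafer, 2005); see also Lee et al. (2022) and Foster and Hart (2023). Approachability and unbiased prediction (Bernstein and Shimkin, 2015; Noarov et al., 2025) control several cumulative quantities at the scale $\sqrt T$, whereas we hold one of them to a constant. Our potentials follow the drift-plus-penalty method (Neely, 2010), and the exponential one is classical in ruin theory. Inverse-square buffer costs appear in Berry and Gallager (2002).

**Combining stateful methods.** Theorem 3 adapts known tools. These are rare switching with catch-up (Geulen et al., 2010; Emek et al., 2020), Prod with several learning rates (Gaillard et al., 2014), and constant regret to a designated baseline (Even-Dar et al., 2008; Daniely and Mansour, 2019).

## 2 Problem setup

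### 2.1 Online loss minimization

The label space $\mathcal Y$, with $|\mathcal Y|\ge2$, and the action space $\mathcal A$ are finite. Losses are scaled so that $\ell(a,y)\in[0,1]$. At round $t$ the learner sees covariates $x_t$, predicted probabilities $\widehat p_t$, and actions $a_t^1,\dots,a_t^N$ recommended by $N$ *experts*. An expert can be any rule, such as the best response to a predictor or DCP itself. The learner chooses $a_t$ and then sees $y_t$. Write

$$L_T=\sum_{t\le T}\ell(a_t,y_t),\qquad L_T^i=\sum_{t\le T}\ell(a_t^i,y_t),\qquad \mathrm{Reg}_T=L_T-\min_{i\le N}L_T^i .$$

The data may be random and may react to earlier decisions. Let $\mathcal G_t$ contain all information available before the learner's random draw in round $t$. We assume only that this draw is conditionally independent of the label $Y_t$ given $\mathcal G_t$. The law of $Y_t$ given $\mathcal G_t$ is denoted by $p_t^*$.

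For a distribution $p$ on $\mathcal Y$, let $r_p(a)=\sum_yp(y)\ell(a,y)$, and let $g_p(a)=r_p(a)-\min_br_p(b)$ be the excess risk.

### 2.2 Actions from prediction sets

Let $\ell_{\rm in}(C,a)=\max_{y\in C}\ell(a,y)$, with $\ell_{\rm in}(\emptyset,a)=0$. For nonnegative masses $q$ with sum at most one, the robust objective of WZD is

$$U(C,q,a)=\ell_{\rm in}(C,a)+\sum_{y\notin C}q(y)\big[\ell(a,y)-\ell_{\rm in}(C,a)\big]_+ .$$

A *decision* is a triple $d=(C,q,a)$ in which $a$ minimizes $U(C,q,\cdot)$. The learner may break ties. Every method considered below issues a decision $(C_t,q_t,a_t)$ in every round.

### 2.3 Coverage and the guarantees of DCP

Fix $\alpha\in(0,1)$ and $K\ge2$. Define $e_t=\mathbf 1\{y_t\notin C_t\}$ and the counter $z_t=\sum_{s\le t}(e_s-\alpha)$. A method is *$K$-valid* if $|z_t|\le K$ for every $t$, every stream, and every outcome of its randomization. DCP with step size $\eta_b$ is $K$-valid whenever $K\ge1/\eta_b+\max\{\alpha,1-\alpha\}$. The default parameters of WZD give $K=20.9$.

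A set is *allowed* in state $z\in[-K,K]$ if the next counter stays in $[-K,K]$ for every label. In an *upper* state, $z>K-1+\alpha$, only $\mathcal Y$ is allowed. In a *lower* state, $z<-K+\alpha$, only $\emptyset$ is allowed. In the remaining *interior* states, all sets are allowed.

Proposition 1 of WZD bounds the expected regret of DCP against its candidate actions by $\mathbb E\sum_t\omega_t$. Against the Bayes-optimal action, their Corollary 1 and Proposition 2 give the respective bounds

$$\mathbb E\sum_{t\le T}(\omega_t+\Gamma_t)\qquad\text{and}\qquad \mathbb E\sum_{t\le T}\big(\widehat\Gamma_t+\|\widehat p_t-p_t^*\|_1\big),\tag{1}$$

the latter for the plug-in surrogate. Here $\Gamma_t$ and $\widehat\Gamma_t$ are the smallest excess risks of a candidate action under $p_t^*$ and $\widehat p_t$.

## 3 Defensive decision-aware conformal prediction

### 3.1 The critical level and coverage certificates

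For a distribution $p$, let $\mathcal D(p)$ consist of the pairs $(C,a)$ for which $(C,p,a)$ is a decision. Define

$$\mu(p)=\min\{p(\mathcal Y\setminus C):(C,a)\in\mathcal D(p),\ g_p(a)=0\},\qquad \alpha^*=\sup_p\mu(p).$$

The minimum exists because $U(\emptyset,p,a)=r_p(a)$. Thus $\mu(p)$ is the least miscoverage at which a Bayes-optimal action is also a robust action. We call $\alpha^*$ the *critical level* of the loss.

A *certificate* is a pair of bounded nonnegative Borel functions, $\Psi$ on $[-K,K]$ and $\rho$ on distributions, with the following property. For every state $z$ and every $p$, some $(C,a)\in\mathcal D(p)$ with $C$ allowed satisfies

$$g_p(a)+\sum_yp(y)\,\Psi\big(z+\mathbf 1\{y\notin C\}-\alpha\big)-\Psi(z)\le\rho(p).\tag{2}$$

A learner who knew the label distribution could use (2) to stay valid at amortized cost $\rho(p)$ per round. Our method pays this cost without that knowledge.

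### 3.2 Out-of-set masses

The masses should be credible, and not merely chosen to justify an action. With $\delta_y$ the point mass at $y$, we therefore track

$$B_t=\sum_{s\le t}\big(\|q_s-\delta_{y_s}\|_2^2-\|\widehat p_s-\delta_{y_s}\|_2^2\big),$$

$$Z_t(a,y)=\sum_{s\le t}\mathbf 1\{a_s=a,\ y\notin C_s\}\big(\mathbf 1\{y_s=y\}-q_s(y)\big).$$

The first compares Brier scores with the predictor. The second is the calibration error of the out-of-set masses given the action. We merge them into the test statistic

$$\mathcal E_t=\frac12e^{B_t}+\frac1{2|\mathcal A||\mathcal Y|}\sum_{a,y}\sum_{k\ge0}2^{-k-1}\cosh\big(2^{-k}Z_t(a,y)\big)\,e^{-4^{-k}t/8},\qquad \mathcal E_0=1.$$

### 3.3 Algorithm

The experts receive weights $w_t^i\propto\exp\{-\sqrt{8\ln N/t}\,L^i_{t-1}\}$. By Theorem 2.3 of Cesa-Bianchi and Lugosi (2006), for every $T$ and every sequence of expert losses in $[0,1]$,

$$\sum_{t\le T}\sum_iw_t^i\ell(a_t^i,y_t)-\min_iL_T^i\le\sqrt{2T\ln N}+\sqrt{(\ln N)/8}\le2\sqrt{T\ln N}.\tag{3}$$

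Let $\mathcal E_t(d,y)$ be the value that $\mathcal E_t$ would take after decision $d=(C,q,a)$ and label $y$. For allowed decisions, define

$$\begin{aligned}F_t(d,y)={}&\ell(a,y)-\sum_iw_t^i\ell(a_t^i,y)-\rho(q)\\&+\Psi\big(z_{t-1}+\mathbf 1\{y\notin C\}-\alpha\big)-\Psi(z_{t-1})+\mathcal E_t(d,y)-\mathcal E_{t-1}.\end{aligned}$$

> **Algorithm 1.** Input: a certificate $(\Psi,\rho)$. For $t=1,2,\dots$:
>
> 1. Observe $x_t$, $\widehat p_t$, and the experts' actions.
> 2. Find a finitely supported distribution on allowed decisions under which the mean of $F_t(\cdot,y)$ is at most $1/\{t(t+1)\}$ for every label $y$.
> 3. Draw $(C_t,q_t,a_t)$ from this distribution and deploy it.
> 4. Observe $y_t$ and update $z_t$, $\mathcal E_t$, and the weights.

**Computation.** Appendix A.1 carries out Step 2 by repeatedly finding a pair that satisfies (2). For a fixed certificate, the number of calls is polynomial in $t$ and $\mathcal E_{t-1}$.

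For the certificates below, each call needs only $\emptyset$ and the sublevel sets $\{y:\ell(a,y)\le\tau\}$, of which there are at most $|\mathcal A||\mathcal Y|$ nonempty ones. Indeed, $U(C,p,b)=\mathbb E_p\max\{\ell_{\rm in}(C,b),\ell(b,Y)\}$ is nondecreasing in $C$. Enlarging $C$ to $\{y:\ell(a,y)\le\ell_{\rm in}(C,a)\}$ leaves the objective of $a$ unchanged, so $a$ remains a minimizer.

## 4 Theoretical analysis

Appendix A contains the proofs.

### 4.1 Decision loss regret

**Theorem 1.** *Let $(\Psi,\rho)$ be a certificate. Algorithm 1 is well defined and $K$-valid. For every data process and every $T$,*

$$\mathbb E\,\mathrm{Reg}_T\le2\sqrt{T\ln N}+2+\Psi(0)+\mathbb E\sum_{t\le T}\rho(q_t).\tag{4}$$

*Moreover, with $Q_T=2+\Psi(0)+T(1+\sup\rho)$,*

$$\mathbb E\sum_{t\le T}\|q_t-p_t^*\|_2^2\le\mathbb E\sum_{t\le T}\|\widehat p_t-p_t^*\|_2^2+\ln(2Q_T),\tag{5}$$

$$\mathbb E\max_{a,y}|Z_T(a,y)|\le3\sqrt{T\ln\big(16|\mathcal A||\mathcal Y|Q_T\sqrt T\big)}.\tag{6}$$

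It remains to find certificates with small $\rho$. Write

$$\phi_b(\theta)=be^{\theta(1-\alpha)}+(1-b)e^{-\theta\alpha}.$$

If $0<\alpha^*<\alpha$, convexity shows that $\phi_{\alpha^*}(\theta)=1$ has a unique positive root $\theta^*$, and that $\phi_{\alpha^*}(\theta)>1$ for $\theta>\theta^*$. If $\alpha^*=0$, then $\phi_{\alpha^*}(\theta)<1$ for every $\theta>0$.

**Proposition 1.** *The following are certificates.*

*(i) For any $\theta>0$ with $\phi_{\alpha^*}(\theta)\le1$,*

$$\Psi(z)=\frac{e^{\theta(z-K+1)}}{\theta\alpha},\qquad\rho\equiv\frac{e^{-2\theta(K-1)}}{\theta\alpha}.$$

*(ii) For every loss and every $\alpha$,*

$$\Psi(z)=\frac{[z]_+^2}{2\alpha(K-1)},\qquad\rho(p)=\frac1K+\frac2\alpha[\mu(p)-\alpha]_+ .$$

**Corollary 1.** *If $0<\alpha^*<\alpha$, Algorithm 1 with certificate (i) at $\theta=\theta^*$ satisfies*

$$\mathbb E\,\mathrm{Reg}_T\le2\sqrt{T\ln N}+2+\frac{e^{-\theta^*(K-1)}+Te^{-2\theta^*(K-1)}}{\theta^*\alpha}.$$

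*If $\alpha^*=0$, any $\theta>0$ can replace $\theta^*$. If $\alpha^*=\alpha$, certificate (ii) gives $\mathbb E\,\mathrm{Reg}_T\le2\sqrt{T\ln N}+2+T/K$.*

These bounds require no accuracy of a predictor or a surrogate. In the first case, a slack of $(\ln T)/(4\theta^*)+2$ gives regret $O(\sqrt{T\ln N})$ for $N\ge2$. This is the order attainable with no coverage requirement at all.

### 4.2 Regret against the Bayes-optimal action

Suppose expert $i$ best responds to a predictor $\widehat p_t^{\,i}$, and let $a_t^\star$ minimize $r_{p_t^*}$. Since $|r_p(a)-r_q(a)|\le\frac12\|p-q\|_1$,

$$\mathbb E\sum_{t\le T}\{\ell(a_t,Y_t)-\ell(a_t^\star,Y_t)\}\le\min_i\mathbb E\sum_{t\le T}\|\widehat p_t^{\,i}-p_t^*\|_1+\mathbb E\,\mathrm{Reg}_T .$$

When $\alpha\ge\alpha^*$, Corollary 1 controls the last term. Compared with (1), the approximation errors have disappeared, and only the error of the best predictor counts.

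Theorem 1 is also informative when $\alpha<\alpha^*$. In the counterexample of WZD (their Appendix A.5), the normalized losses are $(0,1,0)$ and $(\frac12,\frac12,\frac12)$. The second label has probability $\alpha=0.1$, the predictor is exact, and DCP has regret at least $2T/15-O(K)$. For this loss $\mu(q)\le q(2)$ for all $q$. With the best response as the only expert, certificate (ii) and (5) therefore give regret at most $T/K+O(\sqrt{T\ln T})$.

We next show that the dependence on $K$ is necessary. On i.i.d. labels with law $p$, say that a method has *consistent masses* if

$$\frac1T\sum_{t\le T}\mathbb E\sum_{y\notin C_t}|q_t(y)-p(y)|\to0 .$$

By (5), Algorithm 1 has this property when $\widehat p_t=p$.

**Theorem 2.** *Let $\theta>0$ satisfy $\phi_{\alpha^*}(\theta)>1$. There are a distribution $p$ and a constant $c>0$, neither depending on $K$, with the following property. On i.i.d. labels with law $p$, every $K$-valid method with consistent masses, even one that knows $p$, satisfies*

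$$\liminf_{T\to\infty}\frac1T\,\mathbb E\sum_{t\le T}g_p(a_t)\ge c\,e^{-2\theta K}.$$

*If $\alpha<\alpha^*$, the right-hand side can be replaced by $c$.*

Hence, for $0<\alpha^*<\alpha$, the optimal cost of coverage per round is $\exp\{-(2\theta^*+o(1))K\}$ as $K\to\infty$. At $\alpha=\alpha^*$ it tends to zero, but not exponentially fast. For $\alpha<\alpha^*$ it does not tend to zero.

### 4.3 Combining with DCP

Below the critical level, we can still compete with every method that meets the same coverage requirement. Let $M=2K/\min\{\alpha,1-\alpha\}$.

**Theorem 3.** *Let $\pi_0,\pi_1,\pi_2,\dots$ be $K$-valid methods, and let $\nu_i>0$ satisfy $\sum_{i\ge1}\nu_i\le1$. There is a $K$-valid method such that, on every fixed stream and for all $T$ and $i\ge1$,*

$$\mathbb EL_T\le\mathbb EL_T(\pi_0)+1,\qquad \mathbb EL_T\le\mathbb EL_T(\pi_i)+6\sqrt{MT\ln\frac{(1+T)^2}{\nu_i}}.$$

Take $\pi_0$ to be DCP and $\pi_1$ to be Algorithm 1. When the data do not react to the learner, the combined method satisfies Propositions 1–3 and Corollary 1 of WZD up to an additive $1$, with the error terms of the simulated DCP run. It also satisfies (4) up to the square-root term above. Unlike in the hedged procedure of WZD, the deployed action is always robust for the reported set.

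**Corollary 2.** *Let $\alpha$ be rational and the covariate space standard Borel. Suppose the predictions and the experts' actions are functions of the observed covariates and past labels. There is a countable family of $K$-valid methods such that, if the list in Theorem 3 contains this family, then*

$$\frac{\mathbb EL_T-\mathrm{OPT}_T}{T}\to0$$

*for every stationary process $(X_t,Y_t)$ independent of the learner's randomization. Here $\mathrm{OPT}_T$ is the infimum of $\mathbb EL_T$ over $K$-valid methods that know the law of the process.*

## 5 The cost–loss model

WZD use the following model (Richardson, 2000) in all their experiments. Labels and actions are $0,\dots,m$, with harms $0=h_0<\dots<h_m$, cost ratio $f$, and

$$\ell(a,y)=[h_a-h_y]_++\kappa[h_y-h_a]_+,\qquad\kappa=(1-f)/f .$$

Let $\delta=\min_j(h_{j+1}-h_j)$. We assume that

$$\kappa\delta>h_m,\tag{7}$$

so that any under-protection costs more than any over-protection. The harm vectors of WZD are $(0,1)$, $(0,3,5,8)$, and $(0,5,15,30)$. All satisfy (7) for $f\le0.1$, and their main experiments take $f=\alpha=0.1$.

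Let $\mathcal R(T,K,N)$ be the infimum over $K$-valid methods of the supremum of $\mathbb E\,\mathrm{Reg}_T$ over fixed streams and expert recommendations.

**Theorem 4.** *Assume (7). Then $\alpha^*=f$, and Theorem 2 holds with no condition on the masses. If $\alpha=f$, there are constants $c,c'>0$, depending only on the loss, such that for all $T\ge1$, $K\ge2$, and $2\le N\le2^T$,*

$$c\Big(\sqrt{T\ln N}+\frac T{K^{1+1/m}}\Big)\le\mathcal R(T,K,N)\le c'\Big(\sqrt{T\ln N}+\frac T{K^{1+1/m}}\Big).$$

*Algorithm 1, with a suitable certificate, attains the upper bound.*

The table summarizes the three regimes for fixed $N\ge2$. Its last column also uses the finite-horizon inequalities (9) and (10) of Appendix A.3.

| Regime | Long-run cost of coverage per round | Smallest $K$ permitting regret $O(\sqrt T)$ |
|---|---|---|
| $f<\alpha$ | $\exp\{-(2\theta^*+o(1))K\}$ | $(1+o(1))(\ln T)/(4\theta^*)$ |
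| $f=\alpha$ | $\Theta(K^{-1-1/m})$ | $\Theta(T^{m/(2m+2)})$ |
| $f>\alpha$ | $\Theta(1)$ | $\Theta(T)$ |

**A comparison with DCP.** We adapt the counterexample of WZD to their air-quality loss, in its original units. Take $h=(0,3,5,8)$, $f=0.05$, and $\alpha=0.1$. Let the labels be i.i.d. with law $(0.88,0.039,0.039,0.042)$, and let the predictor be exact.

With the scores $1-\widehat p_t(y)$, DCP can report only $\emptyset$, $\{0\}$, $\{0,3\}$, or $\mathcal Y$. The first two miss with probability at least $0.12$. Validity therefore forces at least $T/6-K/0.12$ of the other sets in expectation. These sets lead to action $3$ (Lemma 1 below), whose excess risk is $0.48$. So DCP has regret at least $0.08\,T-4K$, for any surrogate.

For Algorithm 1, use the best response as the only expert. Here $\phi_{0.05}(1.3)<1$ and the largest loss is $152$. At $K=20.9$, Theorem 1 and Proposition 1(i) bound the regret by $305+10^{-19}\,T$.

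## 6 Discussion

When $\alpha$ exceeds the critical level of the loss, acting through prediction sets with a hard coverage guarantee costs almost nothing, even on adversarial data. Several questions remain. The exact order at $\alpha=\alpha^*$ is determined here only for the cost–loss model. Theorem 3 requires data that do not react to the learner, and we do not claim (5) or (6) for the combined method. Delayed labels are not treated. Algorithm 1 does not optimize set size and has not been evaluated empirically.

## References

Bernstein, A. and Shimkin, N. (2015). Response-based approachability with applications to generalized no-regret problems. *JMLR* 16.

Berry, R. and Gallager, R. (2002). Communication over fading channels with delay constraints. *IEEE Trans. Inf. Theory* 48.

Cesa-Bianchi, N. and Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.

Daniely, A. and Mansour, Y. (2019). Competitive ratio vs regret minimization: achieving the best of both worlds. *ALT*.

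Emek, Y., Lavi, R., Niazadeh, R., and Shi, Y. (2020). Stateful posted pricing with vanishing regret via dynamic deterministic Markov decision processes. arXiv:2005.01869.

Even-Dar, E., Kearns, M., Mansour, Y., and Wortman, J. (2008). Regret to the best vs. regret to the average. *Machine Learning* 72.

Foster, D. and Hart, S. (2023). "Calibeating": beating forecasters at their own game. *Theoretical Economics* 18.

Freund, Y. and Schapire, R. (1999). Adaptive game playing using multiplicative weights. *Games Econ. Behav.* 29.

Gaillard, P., Stoltz, G., and van Erven, T. (2014). A second-order bound with excess losses. *COLT*.

Geulen, S., Vöcking, B., and Winkler, M. (2010). Regret minimization for online buffering problems using the weighted majority algorithm. *COLT*.

Gibbs, I. and Candès, E. (2021). Adaptive conformal inference under distribution shift. *NeurIPS*.

Gui, Y., Barber, R. F., and Ma, C. (2026). The cost of enforcing long-run coverage: a phase transition in online conformal prediction. arXiv:2611.21542.

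Kiyani, S., Pappas, G., Roth, A., and Hassani, H. (2025). Decision theoretic foundations for conformal prediction. *ICML*.

Lee, D., Noarov, G., Pai, M., and Roth, A. (2022). Online minimax multiobjective optimization: multicalibeating and other applications. *NeurIPS*.

Liu, M. (2026). The price of hard coverage constraints in online conformal prediction. arXiv:2611.22646.

Mannor, S., Tsitsiklis, J., and Yu, J. Y. (2009). Online learning with sample path constraints. *JMLR* 10.

Neely, M. (2010). *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool.

Noarov, G., Ramalingam, R., Roth, A., and Xie, S. (2025). High-dimensional prediction for sequential decision making. *ICML*.

Richardson, D. (2000). Skill and relative economic value of the ECMWF ensemble prediction system. *Q. J. R. Meteorol. Soc.* 126.

Srinivas, V. (2025). Online conformal prediction with efficiency guarantees. arXiv:2507.02496.

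Vovk, V. and Shafer, G. (2005). Good randomized sequential probability forecasting is always possible. *JRSS B* 67.

Wang, T. and Dobriban, E. (2026). Optimal decision-making based on prediction sets. arXiv:2602.00989.

Wang, T., Zhou, T., and Dobriban, E. (2026). Online conformal prediction methods for sequential loss minimization. arXiv:2611.38217.

Yeh, C., Zhang, N., Yue, Y., and Wierman, A. (2026). Online conformal risk control with regret guarantees via constrained online optimization. arXiv:2612.35662.

## A Proofs

### A.1 Proof of Theorem 1

**The test does not grow under its own forecast.** We claim that every decision $d$ whose masses form a probability vector $q$ satisfies $\sum_yq(y)\mathcal E_t(d,y)\le\mathcal E_{t-1}$.

Put $v=q-\widehat p_t$. The increment of $B_t$ is $\|q\|_2^2-\|\widehat p_t\|_2^2-2v(y)$. Under $y\sim q$ it has mean $-\|v\|_2^2$, and it lies in an interval of length at most $2\sqrt2\|v\|_2$. By Hoeffding's lemma, its exponential has mean at most one.

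The increment $\Delta$ of each $Z_t(a,y')$ has mean zero and lies in an interval of length one. Hence $\mathbb E e^{\pm\xi\Delta}\le e^{\xi^2/8}$ for every $\xi$. This proves the claim.

**Step 2 is feasible.** For each $p$, let $d(p)=(C,p,a)$, where $(C,a)$ is the first allowed pair in $\mathcal D(p)$, in a fixed order, that satisfies (2) at $z_{t-1}$. Every expert has $p$-risk at least $\min_br_p(b)$. Together with (2) and the claim, this gives

$$\sum_yp(y)F_t(d(p),y)\le0 .$$

Also $0\le\mathcal E_t(d,y)\le e^2\mathcal E_{t-1}$, so $|F_t|\le R:=1+\sup\Psi+\sup\rho+e^2\mathcal E_{t-1}$.

Following Freund and Schapire (1999), run the exponential weights of (3) over the labels for $n$ steps. At step $k$, let $p_k$ be the current weights, put $d_k=d(p_k)$, and give label $y$ the loss $\{R-F_t(d_k,y)\}/(2R)$. By (3),

$$\max_y\frac1n\sum_{k\le n}F_t(d_k,y)\le\frac1n\sum_{k\le n}\sum_yp_k(y)F_t(d_k,y)+4R\sqrt{\frac{\ln|\mathcal Y|}n}\le4R\sqrt{\frac{\ln|\mathcal Y|}n}.$$

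For $n\ge16R^2t^2(t+1)^2\ln|\mathcal Y|$, the uniform distribution on $d_1,\dots,d_n$ meets the requirement of Step 2, and we use it there. It contains only allowed sets, so the method is $K$-valid.

**Summation.** The draw is conditionally independent of $Y_t$. Therefore

$$\mathbb E\sum_{t\le T}F_t\big((C_t,q_t,a_t),Y_t\big)\le\sum_{t\le T}\frac1{t(t+1)}\le1 .$$

The terms in $\Psi$ and $\mathcal E$ telescope. Using $\Psi\ge0$ and $\mathcal E_0=1$, we obtain

$$\mathbb E\sum_{t\le T}\Big\{\ell(a_t,Y_t)-\sum_iw_t^i\ell(a_t^i,Y_t)\Big\}+\mathbb E\,\mathcal E_T\le2+\Psi(0)+\mathbb E\sum_{t\le T}\rho(q_t).\tag{8}$$

Dropping $\mathcal E_T\ge0$ and adding (3) proves (4).

The first sum in (8) is at least $-T$, so $\mathbb E\,\mathcal E_T\le Q_T$. Jensen's inequality gives $\mathbb EB_T\le\ln(2Q_T)$. Given $\mathcal G_t$ and $q_t$, the increment of $B_t$ has mean $\|q_t-p_t^*\|_2^2-\|\widehat p_t-p_t^*\|_2^2$. This proves (5).

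Let $G\ge1$ be the logarithm in (6). If $G>T$, then (6) follows from $|Z_T|\le T$. Otherwise choose $\xi=2^{-k}$ in $\big(\frac12\sqrt{G/T},\sqrt{G/T}\,\big]$. Since $\xi\ge1/(2\sqrt T)$,

$$\mathcal E_T\ge\frac{\exp\{\xi\max_{a,y}|Z_T(a,y)|-\xi^2T/8\}}{16|\mathcal A||\mathcal Y|\sqrt T}.$$

Jensen's inequality yields $\mathbb E\max_{a,y}|Z_T(a,y)|\le\xi T/8+G/\xi\le3\sqrt{TG}$. ∎

### A.2 Proof of Proposition 1

**Upper states.** Use $\mathcal Y$ and one of its robust actions. Both potentials have derivative at least $1/\alpha$ on $[K-1,K]$, and $z-\alpha>K-1$. Hence $\Psi$ drops by at least one, which covers $g_p\le1$.

**Lower states.** Use $\emptyset$ and a Bayes-optimal action. The new state is below $1-K$, so the left side of (2) is at most $\Psi(1-K)$. This equals $\rho$ in (i) and zero in (ii).

**Interior states.** Use a pair attaining $\mu(p)$. In (i), the left side of (2) is $\Psi(z)\{\phi_{\mu(p)}(\theta)-1\}$. This is nonpositive because $\phi_b(\theta)$ increases with $b$.

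In (ii), put $\lambda=\Psi(z+1-\alpha)-\Psi(z-\alpha)$. The left side of (2) equals

$$\big\{\alpha\Psi(z+1-\alpha)+(1-\alpha)\Psi(z-\alpha)-\Psi(z)\big\}+(\mu(p)-\alpha)\lambda .$$

The derivative $\Psi'$ is Lipschitz with constant $1/\{\alpha(K-1)\}$, so the braces are at most $(1-\alpha)/\{2(K-1)\}\le1/K$. Finally, $0\le\lambda\le(2K-1)/\{2\alpha(K-1)\}\le2/\alpha$. ∎

### A.3 Proof of Theorem 2

By continuity in $b$, there is a $p$ with $\phi_{\mu(p)}(\theta)=1+\varepsilon>1$. Then $\mu(p)>0$, so not every action is Bayes-optimal. Let $g_0$ be the smallest positive value of $g_p$.

Call round $t$ *good* if $(C_t,a_t)\in\mathcal D(p)$ and $g_p(a_t)=0$. Let $N'$ count the other rounds up to $T$. Given the past and the decision, a good round misses with probability at least $\mu(p)$.

The variable $e^{\theta(z_t-K)}$ lies in $[e^{-2\theta K},1]$. Its conditional mean increment is at least $v=\varepsilon e^{-2\theta K}$ in a good round and at least $-1$ in any round. Summing gives $v(T-\mathbb EN')-\mathbb EN'\le1$, that is,

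$$\mathbb EN'\ge\frac{vT-1}{1+v}.\tag{9}$$

If $\alpha<\alpha^*$, choose instead $p$ with $\mu(p)>\alpha$. There are at most $\alpha T+K$ misses, so

$$\mathbb EN'\ge T-\frac{\alpha T+K}{\mu(p)}.\tag{10}$$

There are finitely many pairs $(C,a)$, and $U$ is continuous in the out-of-set masses. So there is $\delta_0>0$ such that $\sum_{y\notin C}|q(y)-p(y)|\le\delta_0$ implies that every minimizer of $U(C,q,\cdot)$ also minimizes $U(C,p,\cdot)$. By consistency and Markov's inequality, the expected number of rounds with $(C_t,a_t)\notin\mathcal D(p)$ is $o(T)$.

Every other round counted by $N'$ has excess risk at least $g_0$. The two claims follow from (9) and (10), with $c=g_0\varepsilon/(1+\varepsilon)$ and $c=g_0(1-\alpha/\mu(p))$ respectively. ∎

### A.4 Proofs of Theorem 3 and Corollary 2

Fix the stream and condition on the randomization of the methods $\pi_i$. Each is simulated with its own counter.

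**Following a method.** Our counter $z$ and the counter $z'$ of the followed method differ by an integer. If $z=z'$, copy its decision. If $z>z'$, report $\mathcal Y$, and if $z<z'$, report $\emptyset$. In these *catch-up* rounds, use the masses $\widehat p_t$ and a robust action.

If $z\ge z'+1$, our new counter $z-\alpha$ is at most $z$. It is also at least $z'+1-\alpha$, which is at least the new value of $z'$. The case $z\le z'-1$ is symmetric. So our counter stays in $[-K,K]$, however the followed method changes over time.

While the followed method is unchanged, the two counters do not cross, and they stay equal once they meet. Until then, ours moves monotonically by at least $\min\{\alpha,1-\alpha\}$ per round. Each change of method therefore causes at most $M$ catch-up rounds. There are none before the first change.

**Choosing the method.** Use an index $j=0$ for $\pi_0$, with $\eta_0=0$ and $W_1^0=1$. For $i,k\ge1$, use an index $j=(i,k)$ for $\pi_i$, with

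$$\eta_j=2^{-k}/M,\qquad W_1^j=\nu_i2^{-k}\eta_j .$$

Let $c_t^j\in[0,2]$ be the loss of the corresponding method in round $t$ plus $2M\eta_j$. Define

$$P_t^j=\frac{W_t^j}{\sum_{j'}W_t^{j'}},\qquad\bar c_t=\sum_jP_t^jc_t^j,\qquad W_{t+1}^j=W_t^j\{1+\eta_j(\bar c_t-c_t^j)\}.$$

Since $M\ge4$, we have $\eta_j|\bar c_t-c_t^j|\le1/4$, so the weights stay positive.

Draw $J_1\sim P_1$. After round $t$, keep the index with probability $\min\{1,P_{t+1}^{J_t}/P_t^{J_t}\}$. Otherwise redraw it proportionally to $[P_{t+1}-P_t]_+$. In round $t$, follow the method indexed by $J_t$.

The weights do not depend on these draws, so $J_t\sim P_t$. The probability of a change is

$$\tfrac12\|P_{t+1}-P_t\|_1\le\frac{\|W_{t+1}-W_t\|_1}{\|W_t\|_1}\le2\sum_jP_t^j\eta_j .$$

The surcharges $2M\eta_j$ thus pay for the catch-up rounds in expectation, and $\mathbb EL_T\le\sum_{t\le T}\bar c_t$.

**The two bounds.** Because $\sum_jW_t^j(\bar c_t-c_t^j)=0$,

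$$\sum_{t\le T}(\bar c_t-c_t^0)+\sum_{j\ne0}\frac{W_{T+1}^j}{\eta_j}=\sum_{j\ne0}\frac{W_1^j}{\eta_j}\le1 .$$

This proves the first bound. The first sum is at least $-T$, so we also get $W_{T+1}^j/W_1^j\le(1+T)2^k/\nu_i$ for $j=(i,k)$. Using $\ln(1+x)\ge x-x^2$ for $|x|\le1/4$, and $2M+4\le3M$, we obtain

$$\sum_{t\le T}\bar c_t\le L_T(\pi_i)+3M\eta_jT+\frac1{\eta_j}\ln\frac{(1+T)2^k}{\nu_i}.$$

Let $G=\ln\{(1+T)^2/\nu_i\}\ge1$ and $\eta=\sqrt{G/(3MT)}$. If $\eta>1/(2M)$, then $6\sqrt{MTG}>T$ and the second bound is trivial. Otherwise choose $k$ with $\eta_j\in(\eta/2,\eta]$. Then $2^k\le2/(M\eta)\le\sqrt{3T}\le1+T$. The excess over $L_T(\pi_i)$ is at most $3M\eta T+2G/\eta=3\sqrt{3MTG}\le6\sqrt{MTG}$. ∎

**Proof of Corollary 2.** Loss and coverage depend on a decision only through $(C,a)$. Fix one decision for each of the finitely many possible pairs.

For a length $b$ with $\alpha b$ an integer, a *block rule* is a deterministic rule for $b$ rounds of the following form. Its proposal at each step is a function of the observations so far, with level sets in a fixed countable algebra that generates the Borel sets. A proposal that is not allowed is replaced by a fixed allowed decision. There are countably many block rules.

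The *repetition* of a block rule restarts it every $b$ rounds, with counter zero and no memory, and follows it as described above. Since $\alpha b$ is an integer, the two counters differ by an integer. The repetition is therefore $K$-valid and has at most $M$ catch-up rounds per block. These repetitions form our family.

If a block rule has expected loss $v$ on the first $b$ rounds, stationarity and Theorem 3 give $\limsup_T\mathbb EL_T/T\le(v+M)/b$.

Fix $\varepsilon>0$. Since $\mathrm{OPT}_T$ is nondecreasing and $\alpha$ is rational, we can choose such a length $b\ge M/\varepsilon$ with $\mathrm{OPT}_b/b\le\liminf_T\mathrm{OPT}_T/T+\varepsilon$. By fixing a random seed, we obtain a deterministic $K$-valid method with expected loss at most $\mathrm{OPT}_b+\varepsilon b$ over $b$ rounds.

Borel sets can be approximated in probability by sets of a generating algebra. So some block rule agrees with this method in all $b$ rounds with probability at least $1-\varepsilon$, and it has $v\le\mathrm{OPT}_b+2\varepsilon b$. Hence

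$$\limsup_T\frac{\mathbb EL_T}T\le\liminf_T\frac{\mathrm{OPT}_T}T+4\varepsilon .$$

Since $\varepsilon$ is arbitrary and $\mathbb EL_T\ge\mathrm{OPT}_T$, the claim follows. ∎

### A.5 Proof of Theorem 4

Condition (7) implies $\kappa>1$, so $f<1/2$. Scale the harms so that $\kappa h_m=1$. Then $\ell\in[0,1]$ and $h_m/f=1/(1-f)\le2$.

For a distribution $p$, put $s_j=f-p\{y>j\}$. These numbers are nondecreasing and $s_m=f$. Let $j^*$ be the first index with $s_j\ge0$.

**Lemma 1.**

*(a) We have $r_p(j+1)-r_p(j)=(h_{j+1}-h_j)s_j/f$. Hence $j^*$ is Bayes-optimal, and $\delta s_{j-1}/f\le g_p(j)\le2s_{j-1}$ for $j>j^*$.*

*(b) For $j\ge j^*$, the pair $(\{0,\dots,j\},j)$ belongs to $\mathcal D(p)$ and misses with probability $f-s_j$.*

*(c) Every decision with action $j$ has $C\subseteq\{0,\dots,j\}$, whatever its masses.*

*Proof.* (a) Moving from $j$ to $j+1$ adds $h_{j+1}-h_j$ to the loss when $y\le j$, and removes $\kappa(h_{j+1}-h_j)$ when $y>j$. Since $1+\kappa=1/f$, the formula follows. Summing it from $j^*$ to $j-1$ gives the bounds.

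(b) Let $C=\{0,\dots,j\}$. For $b\ge j$,

$$U(C,p,b)=h_b+\sum_{y>j}p(y)\,[\kappa h_y-h_b/f]_+ .$$

This is nondecreasing in $h_b$ because $p\{y>j\}\le f$, and it equals $h_m$ at $b=m$. For $b<j$, we have $U(C,p,b)\ge\ell(b,j)\ge\kappa\delta>h_m$. So $j$ is a minimizer.

(c) If $C$ contains a label above $j$, then $U(C,q,j)\ge\kappa\delta>h_m\ge U(C,q,m)$. ∎

**The critical level.** Parts (a) and (b) give $\mu(p)\le f$ for all $p$. Now take $p(m)=b<f$ and $p(0)=1-b$. Action $0$ is the only Bayes-optimal action, and by (c) every decision using it misses with probability at least $b$. Thus $\mu(p)=b$, and $\alpha^*=f$.

With these distributions, the argument of Appendix A.3 applies when a round is called good whenever $a_t=0$. Inequalities (9) and (10) hold, and the expected regret against action $0$ is at least $g_0\,\mathbb EN'$ for arbitrary masses.

From now on, $\alpha=f$.

**Upper bound.** By Theorem 1, it suffices to find a certificate with $\Psi(0)=0$ and $\rho=O(K^{-1-1/m})$. Let $c_m=2^{m+2}$. If $K<3^mc_m$, Proposition 1(ii) provides one. Otherwise define, on $[-K,K]$,

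$$u(z)=\Big(\frac{c_m}{K+c_m-z}\Big)^{1/m},\qquad\gamma(z)=[u(z)-u(0)]_+,\qquad\Psi(z)=4\int_{-K}^z\gamma(x)\,dx .$$

Then $\gamma$ is nondecreasing with values in $[0,1]$, $\Psi(0)=0$, and $u'=u^{m+1}/(mc_m)$. We verify (2) with

$$\rho\equiv2\alpha\,u(0)^{m+1}\le2\alpha(c_m/K)^{1+1/m}.$$

In a lower state, use $\emptyset$ and a Bayes-optimal action. The left side of (2) is then zero.

In an upper state, use $(\mathcal Y,m)$, whose excess risk is at most $2f=2\alpha$. Since $\gamma(K-1)\ge8/9-1/3>1/2$, the potential drops by at least $2\alpha$.

In an interior state, write $\gamma=\gamma(z-\alpha)$. Let $j$ be the first index with $j\ge j^*$ and $s_j\ge f\gamma^{m-j}$, where $0^0=1$. It exists because $s_m=f$. If $j=j^*$, then $g_p(j)=0$. If $j>j^*$, then $s_{j-1}<f\gamma^{m-j+1}\le\gamma s_j$. In both cases $g_p(j)\le2\gamma s_j$.

Use the pair $(\{0,\dots,j\},j)$, and put $\lambda=\Psi(z+1-\alpha)-\Psi(z-\alpha)\ge4\gamma$. The left side of (2) equals

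$$\big\{g_p(j)-\lambda s_j\big\}+\big\{\alpha\Psi(z+1-\alpha)+(1-\alpha)\Psi(z-\alpha)-\Psi(z)\big\}.$$

The first term is at most $-2\gamma s_j\le-2\alpha\gamma^{m+1}$.

The second term is at most $\alpha/2$ times the Lipschitz constant of $\Psi'$ on $[z-\alpha,z+1-\alpha]$. It is therefore at most $2\alpha\,u(z+1-\alpha)^{m+1}/c_m$. We have $u(z+1-\alpha)^m\le2u(z-\alpha)^m$ and $u(z-\alpha)\le\gamma+u(0)$, so

$$u(z+1-\alpha)^{m+1}\le4\,u(z-\alpha)^{m+1}\le c_m\{\gamma^{m+1}+u(0)^{m+1}\}.$$

The two terms thus sum to at most $2\alpha\,u(0)^{m+1}$, as required.

**Lower bound: the learning term.** Take i.i.d. labels with $p(m)=f$ and $p(0)=1-f$. By Lemma 1(a), all actions have the same risk.

Split the horizon into $d=\lfloor\log_2N\rfloor\le T$ blocks, each of length at least $T/(2d)$. Use the $2^d$ experts that play $0$ or $m$ throughout each block, with duplicates if needed. The expected regret of any method is

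$$\frac12\sum_{\text{blocks}}\mathbb E\Big|\sum_{t\in\text{block}}\{\ell(0,Y_t)-\ell(m,Y_t)\}\Big|.$$

The summands are i.i.d., bounded, centered, and nonconstant. The inequality $\mathbb E|S|\ge(\mathbb ES^2)^{3/2}/(\mathbb ES^4)^{1/2}$ bounds each expectation below by a constant times $\sqrt{T/d}$. Hence $\mathcal R\ge c_1\sqrt{T\ln N}$.

**Lower bound: the coverage term.** If $T<16K^2/\alpha^2$, then $TK^{-1-1/m}\le4\sqrt T/\alpha$, and the previous bound suffices.

Otherwise let $\varepsilon=\{\alpha/(8K)\}^{1/m}$, and take i.i.d. labels with

$$p\{y>j\}=f(1-\varepsilon^{m-j}),\qquad\text{so that}\qquad s_j=f\varepsilon^{m-j}.$$

Action $0$ is Bayes-optimal, and we let every expert play it. By Lemma 1(a), $g_p(j)\ge(\delta\varepsilon/f)s_j$ for $j\ge1$.

By Lemma 1(c), a decision with action $j$ misses with probability at least $\alpha-s_j$. Also $0\le z_{t-1}+K\le2K$ and $(e_t-\alpha)^2\ge\alpha^2$. So, given the past and the decision, the mean increment of $(z_t+K)^2$ is at least $\alpha^2-4Ks_{a_t}$. Since $(z_T+K)^2\le4K^2$,

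$$\mathbb E\sum_{t\le T}s_{a_t}\ge\frac{\alpha^2T}{4K}-K .$$

The rounds with $a_t=0$ contribute at most $Ts_0=\alpha^2T/(8K)$, and $K\le\alpha^2T/(16K)$. Therefore

$$\mathbb E\,\mathrm{Reg}_T=\mathbb E\sum_{t\le T}g_p(a_t)\ge\frac{\delta\varepsilon}f\cdot\frac{\alpha^2T}{16K}=c_2\,\frac T{K^{1+1/m}}.$$

Each lower bound is an average over streams, so it holds on some fixed stream. The larger of the two bounds is at least half their sum, which completes the proof. ∎
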